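\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\wopt}{w^{\mathrm{OPT}}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mech}{\textup{\texttt{ASR}}}
\newcommand{\rem}[1]{\smallskip\noindent\textsc{Remark (#1).}}
\DeclareMathOperator{\tr}{tr}

\title{Balanced Budgets and Almost No Gain from Lying:\\
Sharp Exponential Rates for Federated Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

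\begin{abstract}
In federated learning (FL), a client can pull the shared model towards its own data by misreporting gradients. We ask how small the gain from doing so can be made if transfers must sum to zero, the optimal model must be learned, and clients may plan arbitrary deviations across rounds. We answer this for $n$ clients with quadratic losses whose private Hessians have eigenvalues in $[1,\kappa]$. Up to polynomial factors in $n$, the best dimension-free bound on the gain is $e^{-2nI(\kappa)}$, where
\[
I(\kappa)=\ln\frac{\kappa+1}{\kappa-1}+\frac{2\sqrt\kappa}{\kappa-1}\arctan\frac{\kappa-1}{2\sqrt\kappa}.
\]
An explicit deterministic mechanism attains this bound, and no randomized interactive mechanism improves on it. In any fixed dimension the answer is instead $e^{-2nJ(\kappa)}$, with $J(\kappa)=\ln\frac{2\kappa}{\kappa-1}+\frac{\ln\kappa}{\kappa-1}$. Thus $J$ always exceeds $\ln2$, while $I\sim\pi/\sqrt\kappa$ for large $\kappa$. In both regimes, the least budget imbalance of an exactly truthful and optimal mechanism is the square root of the least gain. In fixed dimension we also make truthfulness and budget balance both exact, and show that the least excess loss of the learned model is then $e^{-nJ(\kappa)}$.
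\end{abstract}

\section{Introduction}

The participants in federated learning, whom we call agents, hold different data and therefore prefer different models. The center sees only the gradients they report, so an agent can distort its reports to obtain a model that suits it better. Payments can remove this incentive. In a consortium of hospitals or banks, however, there is often no outside party to fund a deficit or collect a surplus, and the payments must sum to zero.

Doshi, Ghosh and Nath \cite{DGN} give a mechanism that learns the optimal model and places a zero-sum quadratic charge on gradient reports. They prove that a myopic agent's gain from misreporting vanishes as training converges, and they note that their guarantee excludes deviations planned across rounds. Such deviations can in fact gain an amount linear in the number of rounds (Example~\ref{ex:wait}). No choice of payments can remove the gain altogether, because truthfulness, optimality and budget balance are in general incompatible \cite{GL,Walker}. That impossibility does not say how large the gain must be. This leads to the question:

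\smallskip\noindent
\emph{``If the transfers sum to zero and the optimal model is learned, how much must a forward-looking agent be able to gain by lying?''}

\smallskip\noindent
We study it for the quadratic valuations of \cite{DGN}, which include ridge regression. The gain can be made exponentially small in the number of agents, and we find the exact exponent. It depends on the condition number $\kappa$, and it takes different values for small and large models:
\begin{equation}\label{eq:IJ}
I=\ln\frac{\kappa+1}{\kappa-1}+\alpha\arctan\frac1\alpha
\quad\text{with }\alpha=\frac{2\sqrt\kappa}{\kappa-1},
\qquad\qquad
J=\ln\frac{2\kappa}{\kappa-1}+\frac{\ln\kappa}{\kappa-1}.
\end{equation}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
\toprule
& Imbalance & Gain & Excess loss\\
\midrule
Classical mechanisms & $O(1)$ \cite{Clarke} & $O(1/n)$ \cite{GKL} & $O(1/n)$ \cite{GL,NS}\\
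\midrule
Optimum for $m\geqslant2^n$ (Thm.~\ref{thm:high}) & $e^{-nI}$ & $e^{-2nI}$ & open, at least $e^{-2nI}$\\
Optimum for fixed $m$ (Thms.~\ref{thm:low}, \ref{thm:exact}) & $e^{-nJ}$ & $e^{-2nJ}$ & $e^{-nJ}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case violation of one requirement when the other two hold exactly}, for $n$ agents and $m$ parameters. The last two rows are up to polynomial factors in $n$. The imbalance and the gain in the second row are achievable in every dimension.}
\label{tab:main}
\end{table}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A dimension-free mechanism.} Anchored Subset Rebates (\mech{}, Algorithm~\ref{alg:asr}) outputs the optimal model, balances the budget at every report profile, and limits the gain from any deviation to $n^{O(1)}e^{-2nI}$ (Theorem~\ref{thm:high}). For $n=30$ and $\kappa=10$, the explicit bound is below $10^{-11}$, whatever the size of the model.

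\item \textbf{A matching lower bound.} With $2^n$ parameters, no mechanism has a better exponent, however many rounds, messages or random bits it uses (Corollary~\ref{cor:lower}).

\item \textbf{The role of the dimension.} In every fixed dimension, $J$ replaces $I$ (Theorem~\ref{thm:low}). We have $J>\ln2$ for all $\kappa$, whereas $I\sim\pi/\sqrt\kappa$ as $\kappa\to\infty$. Poor conditioning therefore drives the exponent to zero only when the dimension grows with $n$.

\item \textbf{Exact truthfulness with an exactly balanced budget.} In fixed dimension, a randomized mechanism has both properties and excess loss $n^{O(1)}e^{-nJ}$, and this exponent is optimal (Theorem~\ref{thm:exact}). Relaxing truthfulness thus yields twice the exponent obtained by relaxing either of the other requirements.
\end{itemize}
Table~\ref{tab:main} collects the results, including the one entry that we do not determine. Complete proofs are in the appendix.

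\subsection{Related work}

\paragraph{Payments for gradient reports.} Chakarov et al.\ \cite{Chakarov} use a zero-sum charge on squared gradient norms, of the same form as that of \cite{DGN}, against agents who amplify their gradients or add noise. For deviations of this kind, Chen and Wang \cite{CW} give balanced payments under which the cumulative gain stays bounded over time. We allow all deviations and optimize over all mechanisms, for a narrower class of losses and with exact gradients.

\paragraph{Balanced Groves mechanisms.} Groves and Loeb \cite{GrovesLoeb} showed that Groves payments \cite{Groves} can be balanced for quadratic valuations with a common, known curvature. In general, balance requires the $n$-th mixed differences of the optimal welfare to vanish \cite{LM,Walker}. Our Lemma~\ref{lem:alt} is a quantitative version of that criterion. The standard compromises are to share the surplus equally \cite{GKL}, or to ignore a \emph{sink} agent who receives it \cite{GL,NS}. Parkes et al.\ \cite{PKE} study the reduction of manipulation under budget balance in exchanges.

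\paragraph{Almost balanced mechanisms.} Exponentially small losses are known for allocating identical objects \cite{GC,Moulin09,LMS}. For a binary public project, Guo \cite{Guo} obtains a relative loss of $O(1/\log\log n)$ by iterated bias correction. Closest to our work is Moulin \cite{Moulin10}, who studies the sharing of a known cost of a scalar total demand. He shows that efficient equilibria are compatible with balance exactly for polynomial costs of degree below $n$, and that for analytic costs the relative imbalance decays exponentially along a given sequence of users. The link between analyticity and near balance is therefore known. To our knowledge, the sharp worst-case exponents for private Hessians, their dependence on the dimension, and the doubling of the exponent for the gain are new.

\paragraph{Tools.} We use the Hoeffding decomposition \cite{Hoeffding} and the spectrum of Moran's chain \cite{KM}, and we derive the facts we need about both. Encoding a parity in the corner entry of a matrix function is familiar from lower bounds for Hamiltonian simulation \cite{BACS}.

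\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$, with $n\geqslant4$, and a model $w\in\R^m$. Data contributions are fixed, as in the training phase of \cite{DGN}. Agent $i$ has a private type $\theta_i=(A_i,b_i)\in\Q$ and the valuation
\[
v_i(w)=b_i^\top w-\tfrac12w^\top A_iw,
\qquad
\Q=\{(A_i,b_i):\ A_i=A_i^\top,\ \Id\preceq A_i\preceq\kappa\Id,\ \|b_i\|\leqslant1\},
\]
where $\kappa>1$ is known. Up to a constant, $-v_i$ is the loss $\frac12(w-w_i^*)^\top A_i(w-w_i^*)$ with $w_i^*=A_i^{-1}b_i$. The two bounds equal to $1$ only fix the units of $w$ and of money. Norms are Euclidean for vectors and spectral for matrices. We write
\[
\Theta=(A,b)=\sum_i\theta_i,\qquad V=\sum_iv_i,\qquad \wopt=A^{-1}b,\qquad W=V(\wopt)=\tfrac12b^\top A^{-1}b .
\]
Since $A\succeq n\Id$ and $\|b\|\leqslant n$,
\begin{equation}\label{eq:sc}
\|\wopt\|\leqslant1,\qquad V(w)\leqslant W-\tfrac n2\|w-\wopt\|^2 .
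\end{equation}

A \emph{mechanism} is a possibly randomized protocol, with any number of rounds and any messages, together with a prescribed strategy for each type of each agent. It outputs a model $w$ and total transfers $p_i$ paid to the agents. Agent $i$ maximizes $\E[v_i(w)+p_i]$. We assume that expected transfers are finite and that the outcome depends measurably on the types.

\begin{definition}[Gain, excess loss and imbalance]
Each of the following is a supremum over $\theta\in\Q^n$.
\begin{itemize}
\item The \emph{gain} $\varepsilon$ is the most by which one agent can raise its expected utility, using any strategy, when the others follow the prescribed strategies.
\item The \emph{excess loss} $\delta$ is $W-\E V(w)$ under the prescribed strategies.
\item The \emph{imbalance} $B$ is $|\E\sum_ip_i|$ under the prescribed strategies.
\end{itemize}
We write $\varepsilon^*$, $\delta^*$ and $B^*$ for the infimum of each quantity over the mechanisms for which the other two are zero.
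\end{definition}

The lower bounds use only these weak notions. In our constructions, the bounds on the gain and on $|\sum_ip_i|$ hold at every report profile. We write $f\lesssim g$, or $f=O^*(g)$, if $|f|\leqslant n^Cg$ for all $n\geqslant4$, and $f\approx g$ if $f\lesssim g\lesssim f$. The constant $C$ depends only on $\kappa$, except in Section~\ref{sec:low} and Appendix~\ref{app:low}, where it may also depend on $m$.

\rem{From gradients to types} As observed in \cite{DGN}, $m+1$ gradients identify a quadratic valuation. Our mechanisms request the gradients at $0,e_1,\dots,e_m$, reconstruct the types, and replace any type outside $\Q$ by $(\Id,0)$. Every strategy then amounts to a report in $\Q$, so we describe the mechanisms as functions of the reported types.

\rem{Classical baselines} On the unit ball, $\|\nabla v_i\|\leqslant2\kappa$. By strong concavity, each Clarke tax is at most $2\kappa^2/(n-1)$, and ignoring one agent loses at most $2\kappa^2/n$. This gives the first row of Table~\ref{tab:main}.

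\begin{example}[Waiting until the last round]\label{ex:wait}
In \cite{DGN}, gradient reports $d_j$ move the model by $\frac\eta n\sum_jd_j$, and in each round agent $i$ pays $\frac{\eta}{2n}\big(\|d_i\|^2-\frac1{n-1}\sum_{j\ne i}\|d_j\|^2\big)$. Take $m=1$, $\eta=1$, $w^0=0$, all $A_j=1$, $b_1=1$, and $b_j=0$ for $j\ne1$. Under truthful reports the model reaches $\wopt=1/n$ in one round. Agent~1 pays $\frac1{2n}$ in that round and $\frac{n-2}{2n^2}$ in each later one. If it instead reports $0$ until the last of $T$ rounds and then reports $1$, it obtains the same final model and pays only $\frac1{2n}$. It gains $(T-1)\frac{n-2}{2n^2}$.
\end{example}

\section{Lower bounds from alternating sums}\label{sec:lower}

A \emph{box} assigns two types $\theta_i^+,\theta_i^-\in\Q$ to each agent. For a function $F$ of the profile, define
\[
\widehat F=\E_\sigma\big[\chi(\sigma)F(\theta_1^{\sigma_1},\dots,\theta_n^{\sigma_n})\big],
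\qquad \chi(\sigma)=\prod_i\sigma_i,
\]
where $\sigma$ is uniform on $\{\pm1\}^n$. If $F$ ignores some agent, then $\widehat F=0$.

\begin{lemma}[Alternating sums]\label{lem:alt}
For every mechanism and every box,
\[
(n-1)|\widehat W|\leqslant B+n\varepsilon+2\kappa\big(\delta+\sqrt{n\varepsilon}+\sqrt{n\delta}\big).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Move agent $i$'s type from $\theta_i^-$ to $\theta_i^+$ in $K$ steps. When $\delta=0$, its utility tracks $W$ up to an error $K\varepsilon+O(1/(nK))$. We optimize $K$ and use that the utilities sum to about $W$. The complete proof is in Appendix~\ref{app:alt}.
\end{proof}

\begin{proposition}[Two hard boxes]\label{prop:boxes}
\leavevmode
\begin{enumerate}
\item For every $m$, there is a box with $\widehat W=\frac{n^2}2\int_0^\infty\big(\frac{e^{-t}-e^{-\kappa t}}2\big)^ndt\gtrsim e^{-nJ}$.
\item For $m\geqslant2^n$ and $\lambda=n/(\kappa-1)$, there is a box with
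\[
\widehat W=\frac n2\prod_{j=1}^n\frac{j(\lambda+j-1)}{(\lambda+j)(\lambda+j-1)+\lambda(\lambda+n)}\gtrsim e^{-nI}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Part~1 uses the Hessians $\Id$ and $\kappa\Id$. In Part~2, the coordinates are the subsets of $N$, and agent $i$ couples $S$ to $S\cup\{i\}$ with a private sign. The $(\emptyset,N)$ entry of $A^{-1}$ then carries the product of all the signs. We choose the couplings so that this entry can be computed from the spectrum of Moran's chain. The complete proof is in Appendix~\ref{app:boxes}.
\end{proof}

When $\varepsilon+\delta\leqslant1$, the right-hand side of Lemma~\ref{lem:alt} is $O^*(B+\sqrt{\varepsilon+\delta})$. This proves the following bound, which is trivial when $\varepsilon+\delta>1$.

\begin{corollary}[Joint lower bound]\label{cor:lower}
Every mechanism satisfies $B+\sqrt{\varepsilon+\delta}\gtrsim e^{-nJ}$. If $m\geqslant2^n$, it also satisfies $B+\sqrt{\varepsilon+\delta}\gtrsim e^{-nI}$.
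\end{corollary}

\section{Learning in arbitrary dimension}\label{sec:high}

A Groves mechanism with a small imbalance can be balanced by sharing the imbalance equally. This bounds the gain only by a quantity of the order of the imbalance. To obtain its square, we make each agent's share depend on its own report only through the learned model.

\begin{definition}[Splitting]
A \emph{splitting of size $\rho$} consists of functions $h_i(\theta_{-i})\in\R$ and $g_i(\theta_{-i})\in\R^m$, with $\|g_i\|\leqslant\rho$, such that $W=\sum_i(h_i+g_i^\top\wopt)$ on $\Q^n$.
\end{definition}

\begin{lemma}[Payments from a splitting]\label{lem:split}
Given a splitting of size $\rho$, output $w=\wopt$ and pay
\begin{equation}\label{eq:pay}
p_i=\sum_{j\ne i}v_j(w)-(n-1)(h_i+g_i^\top w),
\end{equation}
with all terms computed from the reports. Then $B=\delta=0$ and $\varepsilon\leqslant n\rho^2/2$. If the term $g_i^\top w$ is omitted, then $\varepsilon=\delta=0$ and $B\leqslant n^2\rho$.
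\end{lemma}

\begin{proof}
The payments sum to $(n-1)W-(n-1)W=0$. Up to a term that it cannot affect, agent $i$'s utility is $V(w)-(n-1)g_i^\top w$, where $V$ combines its true valuation with the others' reports. By \eqref{eq:sc}, a deviation that moves the model a distance $d$ gains at most $n\rho d-nd^2/2\leqslant n\rho^2/2$. Without the term $g_i^\top w$, no deviation gains, and the payments sum to $(n-1)\sum_ig_i^\top\wopt$.
\end{proof}

Splittings come from approximate inverses of $A$. For every matrix $X$,
\begin{equation}\label{eq:residual}
2W=b^\top Xb+\big((\Id-AX)b\big)^\top\wopt .
\end{equation}
We build $X$ from terms that each involve at most $n-3$ agents. Every term of $b^\top Xb$ and of $(\Id-AX)b$ then ignores some agent, and can be assigned to that agent.

\paragraph{The anchors.} In the term for a set $S$, each Hessian outside $S$ is replaced by a scalar, which we call an anchor. As $S$ grows, the anchor moves from the arithmetic mean of $1$ and $\kappa$ towards their harmonic mean:
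\[
\overline z=\frac{\kappa+1}2,\qquad \underline z=\frac{2\kappa}{\kappa+1},\qquad \gamma=\overline z-\underline z,\qquad z_k=\overline z-\frac{k+1}n\gamma .
\]
Set $R_\emptyset=\Id$. For $|S|=k\leqslant n-2$, define recursively
\begin{equation}\label{eq:rec}
R_S=\sum_{i\in S}(z_{k-1}\Id-A_i)Y_{S\setminus i}\ \ (S\ne\emptyset),\qquad
M_S=\sum_{i\in S}A_i+(n-k)z_k\Id,\qquad Y_S=M_S^{-1}R_S .
\end{equation}
These matrices depend only on the agents in $S$.

\paragraph{The payments.} For $U\subsetneq N$, let $\pi_i(U)=1/(n-|U|)$ if $i\notin U$, and $\pi_i(U)=0$ otherwise. Define
\begin{equation}\label{eq:hg}
h_i=\frac12\sum_{|S|\leqslant n-3}\ \sum_{j,l\in N}\pi_i(S\cup\{j,l\})\,b_j^\top Y_Sb_l,
\qquad
g_i=\frac12\sum_{|S|=n-2}\ \sum_{j\in N}\pi_i(S\cup\{j\})\,R_Sb_j .
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Anchored Subset Rebates (\mech{})}\label{alg:asr}
\KwIn{The bound $\kappa$}
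Each \textbf{agent} reports its gradients at $0,e_1,\dots,e_m$\;
\textbf{Center} reconstructs the types and replaces those outside $\Q$ by $(\Id,0)$\;
\textbf{Center} computes $R_S,Y_S$ by \eqref{eq:rec} and $h_i,g_i$ by \eqref{eq:hg}\;
\Return $w=A^{-1}b$ and the transfers \eqref{eq:pay}\;
\end{algorithm}

\begin{lemma}[One step of the recursion]\label{lem:step}
If $1\leqslant|S|=k\leqslant n-3$, then
\[
\|Y_S\|\leqslant\frac{k}{\sqrt{\alpha^2n^2+(n-k)(n-k-2)}}\ \max_{i\in S}\|Y_{S\setminus i}\| .
\]
\end{lemma}

\begin{theorem}[The dimension-free rate]\label{thm:high}
In every dimension, \mech{} outputs $\wopt$, is budget balanced at every report profile, and has gain
\[
\varepsilon\leqslant\tfrac18\kappa^2n^5\,\Pi_n^2,
\qquad\text{where}\quad
\Pi_n=\prod_{k=1}^{n-3}\frac{k}{\sqrt{k^2+\alpha^2n^2}}\lesssim e^{-nI}.
\]
Moreover, $B^*\leqslant\frac12\kappa n^4\Pi_n$. If $m\geqslant2^n$, then $\varepsilon^*\approx e^{-2nI}$ and $B^*\approx e^{-nI}$.
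\end{theorem}

\begin{proof}[Proof sketch]
For $X=\sum_{|S|\leqslant n-3}Y_S$, the recursion telescopes to $\Id-AX=\sum_{|S|=n-2}R_S$, so \eqref{eq:hg} is a splitting. Lemma~\ref{lem:step} bounds its size. That lemma uses only $(A_i-\Id)(\kappa\Id-A_i)\succeq0$ and the completion of a square, so it needs no commutativity and no bound on $m$. The complete proofs of both results are in Appendix~\ref{app:high}.
\end{proof}

\rem{Comparison with Chebyshev iteration} A simpler choice of $X$ is a polynomial in $A$ of degree $n-3$. The best such approximation of $A^{-1}$ has the Chebyshev exponent $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim2/\sqrt\kappa$. The recursion \eqref{eq:rec} improves the constant $2$ to $\pi$, and Corollary~\ref{cor:lower} shows that it cannot be improved further.

\rem{Computation} \mech{} computes about $2^n$ matrices. If $k\geqslant4$ divides $n$, the center can instead form $k$ equal groups, compute \eqref{eq:hg} for the $k$ average types, and give each agent the functions of its group. This is a splitting for the original problem, since averaging preserves $\wopt$ and multiplies $W$ by $k/n$. It uses about $2^k$ matrices and has gain at most $\frac18\kappa^2nk^4\Pi_k^2$.

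\section{Learning in fixed dimension}\label{sec:low}

We now fix $m$. Let $\sE_j$ be the operator that replaces $\theta_j$ by $(\Id,0)$ or $(\kappa\Id,0)$, with equal probability, and averages. Put $\Delta_j=1-\sE_j$. These operators commute, and we write $\sE_S$ and $\Delta_S$ for their products over $j\in S$.

\begin{lemma}[High-order differences]\label{lem:diff}
Let $P$ be a polynomial of degree at most $d$ in the entries of $\theta_1,\dots,\theta_n$, and let $\|P\|_1$ be the sum of the absolute values of its coefficients. For every integer $r\geqslant1$ and every $S$ with $|S|\geqslant n-2$,
\[
\Big|\Delta_S\frac{P}{\det(A)^r}\Big|\leqslant\|P\|_1(2\kappa)^de^{-(n-d-3)J}\qquad\text{on }\Q^n .
\]
\end{lemma}

\begin{theorem}[The rate in fixed dimension]\label{thm:low}
For every fixed $m$, we have $\varepsilon^*\approx e^{-2nJ}$ and $B^*\approx e^{-nJ}$. Deterministic mechanisms attain both rates.
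\end{theorem}

\begin{proof}[Proof sketch]
A Gaussian integral writes $\det(A)^{-r}$ as a mixture of products with one scalar factor per agent, which gives Lemma~\ref{lem:diff}. We then take $X$ in \eqref{eq:residual} to be the Hoeffding decomposition of $A^{-1}$, truncated at order $n-3$. The complete proofs are in Appendices~\ref{app:diff} and~\ref{app:lowthm}.
\end{proof}

\subsection{Exact truthfulness and exact budget balance}

The remaining option is to give up some accuracy. A sink mechanism does so by ignoring one agent, at a cost of order $1/n$. A randomized model can do much better.

\begin{theorem}[The least excess loss]\label{thm:exact}
For every fixed $m$, we have $\delta^*\approx e^{-nJ}$. The upper bound is attained by a mechanism that outputs a Gaussian model, has deterministic transfers that always sum to zero, and makes truthful reporting a dominant strategy in expectation.
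\end{theorem}

\begin{proof}[Proof sketch]
Expected valuations depend only on the first two moments of the model. We combine the moments and payments of sink mechanisms by inclusion--exclusion. The result is exponentially close to the optimal rule, but the negative coefficients may break truthfulness and make the covariance indefinite. We restore truthfulness by adding a small multiple of the update and charge of \cite{DGN}, applied to types instead of gradients. A small isotropic term restores the covariance.

Corollary~\ref{cor:lower} gives only $\delta^*\gtrsim e^{-2nJ}$, so the lower bound needs a further argument. We smooth the mechanism along the symmetries of the problem. Exact truthfulness then forces its response to the linear coefficients to be, up to $O^*(\delta)$, a first-order reweighting of the agents. A small reweighting cannot cancel the alternating sum of Proposition~\ref{prop:boxes}. The complete proof is in Appendices~\ref{app:exactup} and~\ref{app:exactlow}.
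\end{proof}

\rem{Scope and limitations} The results concern quadratic valuations, exact gradients, risk-neutral agents and unilateral deviations. They address the training phase only. We make no claim about individual rationality or about incentives to contribute data.

\section{Conclusions and future work}

For federated least squares, the conflict between truthfulness, optimality and budget balance is exponentially small in the number of agents. We determined the exponents of the gain and of the imbalance in fixed dimension and for $m\geqslant2^n$, and the exponent of the excess loss in fixed dimension. For $m\geqslant2^n$ we know only that $e^{-2nI}\lesssim\delta^*\leqslant2\kappa^2/n$, so exact truthfulness may be much more expensive for large models. It also remains open where the exponent passes from $J$ to $I$ as $m$ grows with $n$, and whether a polynomial-time mechanism can attain $I$.

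\appendix

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:alt}}\label{app:alt}

Let $U_i(\theta)$ be agent $i$'s expected utility under the prescribed strategies. Put $D_i=U_i-W$ and $\ell=W-\E V(w)\in[0,\delta]$. Then
\begin{equation}\label{eq:sumD}
\sum_iD_i=-(n-1)W-\ell+\E\sum_ip_i .
\end{equation}

\emph{Step 1: moving one type.} Fix $i$ and $\theta_{-i}$. For $t\in[0,1]$, give agent $i$ the type $(1-t)\theta_i^-+t\theta_i^+$. Let $w_t$ be the random output and $w_t^*$ the optimal model, and let $d=v_i^+-v_i^-$ be the difference of the two valuations. The Hessian of $d$ has norm at most $\kappa$, and $\|\nabla d\|\leqslant2+(\kappa-1)\leqslant2\kappa$ on the unit ball. Hence $\|w_1^*-w_0^*\|\leqslant2\kappa/n$ and $|d(w_1^*)-d(w_0^*)|\leqslant4\kappa^2/n$. By \eqref{eq:sc}, $\E\|w_t-w_t^*\|^2\leqslant2\delta/n$, so
\[
|\E d(w_t)-d(w_t^*)|\leqslant\xi:=3\kappa\sqrt{\delta/n}+\kappa\delta/n .
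\]
Type $t'$ can follow the strategy prescribed for type $t$, so $U_i(t')\geqslant U_i(t)+(t'-t)\E d(w_t)-\varepsilon$. Evaluating the welfare of profile $t$ at $w^*_{t'}$ gives $W(t')\leqslant W(t)+(t'-t)d(w_{t'}^*)$. Therefore
\[
D_i(t')-D_i(t)\geqslant(t'-t)\big(d(w_t^*)-d(w_{t'}^*)\big)-|t'-t|\,\xi-\varepsilon .
\]

\emph{Step 2: summing the steps.} Sum this inequality over $K$ equal steps, once from $0$ to $1$ and once from $1$ to $0$. The first term telescopes, so
\[
|D_i(1)-D_i(0)|\leqslant\frac{4\kappa^2}{nK}+K\varepsilon+\xi .
\]
Take $K=\lceil2\kappa/\sqrt{n\varepsilon}\,\rceil$, or let $K\to\infty$ if $\varepsilon=0$. Since $\theta_{-i}$ was arbitrary, $|\widehat D_i|\leqslant\frac12\big(\varepsilon+4\kappa\sqrt{\varepsilon/n}+\xi\big)$. By \eqref{eq:sumD}, $(n-1)|\widehat W|\leqslant B+\delta+\sum_i|\widehat D_i|$, and the lemma follows. \qed

\subsection{Proof of Proposition~\ref{prop:boxes}}\label{app:boxes}

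\paragraph{Part 1.} Take $b_i=e_1$, $A_i^+=\Id$ and $A_i^-=\kappa\Id$. Writing $A_i=a_i\Id$ and $a=\sum_ia_i$, we have $W=n^2/(2a)$ and $1/a=\int_0^\infty\prod_ie^{-ta_i}dt$. Thus
\begin{equation}\label{eq:psi}
\widehat{1/a}=\int_0^\infty\psi(t)^n\,dt,\qquad\psi(t)=\tfrac12(e^{-t}-e^{-\kappa t}).
\end{equation}
The function $\psi$ attains its maximum $e^{-J}$ at $t_0=\ln\kappa/(\kappa-1)$. Since $\ln\psi$ is Lipschitz on $[t_0,t_0+1]$, the integral over $[t_0,t_0+1/n]$ is already $\gtrsim e^{-nJ}$.

\paragraph{Part 2.} It suffices to treat $m=2^n$, since we may set $A_i=\Id$ and $b_i=0$ on any further coordinates.

\emph{Step 1: the box.} Index the standard basis by the subsets of $N$. Put $\Lambda=2\lambda+n-1$, and for $0\leqslant k<n$ let
\[
c_k=\sqrt{(\lambda+k)/\Lambda},\qquad s_k=\sqrt{(\lambda+n-1-k)/\Lambda},
\]
so that $c_k^2+s_k^2=1$. For each $i$ and each sign, the vectors $c_{|S|}e_S\mp s_{|S|}e_{S\cup i}$ with $S\not\ni i$ are orthonormal. Let $P_i^\pm$ be the orthogonal projection onto their span. The types
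\[
A_i^\pm=\Id+(\kappa-1)P_i^\pm,\qquad b_i=(e_\emptyset+e_N)/\sqrt2
\]
lie in $\Q$. Let $Z_\sigma$ be the diagonal matrix with entries $\prod_{j\in S}\sigma_j$. Then $P_i^{\sigma_i}=Z_\sigma P_i^+Z_\sigma$. With $H=\sum_iP_i^+$ and $G=(\lambda\Id+H)^{-1}$, we get $A^{-1}=Z_\sigma GZ_\sigma/(\kappa-1)$. Hence
\[
W=\frac{n^2}{4(\kappa-1)}\big(G_{\emptyset\emptyset}+G_{NN}+2\chi(\sigma)G_{\emptyset N}\big),
\qquad
\widehat W=\frac{n\lambda}2\,G_{\emptyset N}.
\]

\emph{Step 2: reduction to a path.} The matrix $H$ commutes with permutations of $N$. It therefore preserves the span of the orthonormal vectors $\binom nk^{-1/2}\sum_{|S|=k}e_S$, $0\leqslant k\leqslant n$, of which the first is $e_\emptyset$ and the last is $e_N$. Put
\[
r_k^+=\frac{(n-k)(\lambda+k)}\Lambda,\qquad r_k^-=\frac{k(\lambda+n-k)}\Lambda .
\]
In this basis, the restriction $H_0$ of $H$ is tridiagonal. Its diagonal entries are $r_k^++r_k^-$, and its $(k,k+1)$ entry is $-c_ks_k\sqrt{(n-k)(k+1)}=-(r_k^+r_{k+1}^-)^{1/2}$. By the cofactor formula,
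\[
G_{\emptyset N}=\frac{\prod_{k=0}^{n-1}(r_k^+r_{k+1}^-)^{1/2}}{\det(\lambda\Id+H_0)}
=\frac{\Lambda^{-n}\prod_{j=1}^nj(\lambda+j-1)}{\det(\lambda\Id+H_0)} .
\]

\emph{Step 3: the determinant.} The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries. So $H_0$ has the same eigenvalues as the operator
\[
(\mathcal Lf)(k)=r_k^+\big(f(k)-f(k+1)\big)+r_k^-\big(f(k)-f(k-1)\big)
\]
on functions on $\{0,\dots,n\}$, where $r_n^+=r_0^-=0$. We have $\Lambda(r_k^+-r_k^-)=\lambda(n-2k)$ and $\Lambda(r_k^++r_k^-)=n\lambda+2nk-2k^2$. Hence $\mathcal L$ maps $k^j$ to $\frac{j(j+2\lambda-1)}\Lambda k^j$ plus terms of lower degree. It is triangular in the basis $1,k,\dots,k^n$, and
\[
\det(\lambda\Id+H_0)=\lambda\,\Lambda^{-n}\prod_{j=1}^n\big(\lambda\Lambda+j(j+2\lambda-1)\big).
\]
The $j$-th factor equals $(\lambda+j)(\lambda+j-1)+\lambda(\lambda+n)$, which gives the product formula.

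\emph{Step 4: the exponent.} Let $\tau=1/(\kappa-1)$, so that $\lambda=n\tau$ and $\tau(1+\tau)=\alpha^2/4$. The logarithm of the $j$-th factor in the product formula is at least
\[
\ln\tfrac jn+\ln\big(\tau+\tfrac{j-1}n\big)-\ln\big((\tau+\tfrac jn)^2+\tfrac{\alpha^2}4\big).
\]
The first terms sum to at least $-n$. The other two give Riemann sums of bounded monotone functions, which differ from $n$ times their integrals by $O(1)$. With $L=(1+\tau)\ln(1+\tau)-\tau\ln\tau$, these integrals are
\begin{align*}
\int_\tau^{1+\tau}\ln y\,dy&=L-1,\\
\int_\tau^{1+\tau}\ln\big(y^2+\tfrac{\alpha^2}4\big)dy
&=L+\ln(1+2\tau)-2+\alpha\big(\arctan\sqrt\kappa-\arctan\tfrac1{\sqrt\kappa}\big)=L-2+I .
\end{align*}
The logarithm of the product is thus at least $-n+n(L-1)-n(L-2+I)-O(1)=-nI-O(1)$. \qed

\section{Proofs for Section~\ref{sec:high}}\label{app:high}

\subsection{Proof of Lemma~\ref{lem:step}}

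Write $z=z_{k-1}$, $C_i=z\Id-A_i$, $u=(n-k)/n$ and $Q=\alpha^2n^2+(n-k)(n-k-2)>0$. The definitions give
\[
\overline z-z=\frac{k\gamma}n,\qquad z=\underline z+\gamma u,\qquad z_k=z-\frac\gamma n,\qquad
\kappa-\underline z^2=\underline z\gamma=\alpha^2\gamma^2 .
\]
Since $(A_i-\Id)(\kappa\Id-A_i)\succeq0$, we have $A_i^2\preceq2\overline zA_i-\kappa\Id$, and so $C_i^2\preceq(z^2-\kappa)\Id+2(\overline z-z)A_i$. Sum over $i\in S$ and substitute $\sum_{i\in S}A_i=M_S-nuz_k\Id$:
\[
\frac1k\sum_{i\in S}C_i^2\preceq\frac{2\gamma}nM_S-\big(2\gamma uz_k-z^2+\kappa\big)\Id .
\]
Because $2\gamma uz-z^2=\gamma^2u^2-\underline z^2$, the scalar in parentheses equals $\gamma^2(\alpha^2+u^2-2u/n)=\gamma^2Q/n^2$. The inequality $(M_S-\frac{\gamma Q}n\Id)^2\succeq0$ now gives
\[
\frac1k\sum_{i\in S}C_i^2\preceq\frac{2\gamma}nM_S-\frac{\gamma^2Q}{n^2}\Id\preceq\frac{M_S^2}Q .
\]
Thus the block row $(M_S^{-1}C_i)_{i\in S}$ has squared norm $\|M_S^{-1}(\sum_iC_i^2)M_S^{-1}\|\leqslant k/Q$. The block column $(Y_{S\setminus i})_{i\in S}$ has squared norm at most $k\max_i\|Y_{S\setminus i}\|^2$. Their product is $Y_S$. \qed

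\subsection{Proof of Theorem~\ref{thm:high}}

\emph{Step 1: the splitting.} For $|S|=k$, we have $A=M_S-\sum_{i\notin S}(z_k\Id-A_i)$. Hence $AY_S=R_S-\sum_{i\notin S}(z_k\Id-A_i)Y_S$, and for $k\leqslant n-3$,
\[
A\sum_{|S|=k}Y_S=\sum_{|S|=k}R_S-\sum_{|S|=k+1}R_S .
\]
Summing over $k$ shows that $X=\sum_{|S|\leqslant n-3}Y_S$ satisfies $\Id-AX=\sum_{|S|=n-2}R_S$. The functions $h_i$ and $g_i$ of \eqref{eq:hg} ignore $\theta_i$, and $\sum_i\pi_i(U)=1$ for every $U\subsetneq N$. By \eqref{eq:residual}, they form a splitting.

\emph{Step 2: its size.} The anchors lie in $[1,\kappa]$, so $\|Y_\emptyset\|\leqslant1/n$. Apply Lemma~\ref{lem:step} for $k=1,\dots,n-3$, using $(n-k)(n-k-2)\geqslant(n-k-2)^2$. Since $n-k-2$ also runs through $1,\dots,n-3$, we get $\|Y_S\|\leqslant\Pi_n/n$ for $|S|=n-3$. Consequently $\|R_S\|\leqslant\kappa\Pi_n$ for $|S|=n-2$. Each $g_i$ has at most $(n-1)^2$ nonzero terms, so $\|g_i\|\leqslant\frac12\kappa n^2\Pi_n$. Lemma~\ref{lem:split} gives both explicit bounds.

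\emph{Step 3: the exponent.} The function $f(x)=\frac12\ln(1+\alpha^2/x^2)$ is positive and decreasing, with antiderivative $xf(x)+\alpha\arctan(x/\alpha)$. Since $1+\alpha^2=(\frac{\kappa+1}{\kappa-1})^2$, we have $\int_0^1f=I$. Therefore
\[
-\ln\Pi_n=\sum_{k=1}^{n-3}f(k/n)\geqslant n\int_{1/n}^{1-2/n}f\geqslant nI-3n\int_0^{1/n}f=nI-O(\ln n).
\]
The matching lower bounds are given by Corollary~\ref{cor:lower}. \qed

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}

By linearity, we may take $P$ to be a monomial with coefficient one. Let $d_j$ be its degree in $\theta_j$. We use the Gaussian integral
\[
\det(A)^{-r}=\pi^{-rm}\int_{\R^{m\times2r}}\prod_je^{-\tr(Z^\top A_jZ)}\,dZ .
\]
For fixed $Z$, the product of $P$ and the integrand has one factor per agent, and $\Delta_j$ acts only on the $j$-th factor. Put $t=\tr(Z^\top Z)$. The exponential $e^{-\tr(Z^\top A_jZ)}$ lies in $[e^{-\kappa t},e^{-t}]$, and $\sE_j$ maps it to the midpoint of that interval.

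After applying $\Delta_S$, the $j$-th factor is therefore at most $(2\kappa)^{d_j}e^{-t}$ in absolute value. If $j\in S$ and $d_j=0$, it is also at most $\psi(t)\leqslant e^{-J}$, with $\psi$ as in \eqref{eq:psi}. The second bound applies to at least $n-d-3$ agents other than agent~1. Using the first bound for all remaining agents, the product is at most $(2\kappa)^de^{-(n-d-3)J}e^{-t}$. Finally, $\pi^{-rm}\int e^{-t}dZ=1$. \qed

\medskip
We equip the space of types with the inner product $\langle(A,b),(A',b')\rangle=\tr(AA')+b^\top b'$, and regard $W$ as a function of $\Theta$. By Cramer's rule, each entry of $A^{-1}$, $\nabla W$ and $\nabla^2W$ is a fixed polynomial in $\Theta$ divided by a fixed power of $\det A$. Substituting $\Theta=\sum_j\theta_j$ gives a numerator of bounded degree with $\|P\|_1\lesssim1$. Hence, uniformly on $\Q^n$,
\begin{equation}\label{eq:tame}
\|\Delta_SA^{-1}\|+\|\Delta_S\nabla W\|+\|\Delta_S\nabla^2W\|\lesssim e^{-nJ}\qquad\text{for }|S|\geqslant n-2 .
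\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:lowthm}

Let $G_S=\Delta_S\sE_{N\setminus S}A^{-1}$. This matrix depends only on the agents in $S$, it satisfies $\Delta_kG_S=G_S$ for $k\in S$, and $\sum_SG_S=A^{-1}$. Put $X=\sum_{|S|\leqslant n-3}G_S$ and $y=(\Id-AX)b$.

Each term $b_j^\top G_Sb_l$ of $b^\top Xb$ ignores some agent, so we can write $\frac12b^\top Xb=\sum_ih_i(\theta_{-i})$. Each term of $y$ also ignores some agent, so $\Delta_Ny=0$. The telescoping identity $1-\Delta_N=\sum_i\sE_i\Delta_1\cdots\Delta_{i-1}$ then gives
\[
\tfrac12y=\sum_ig_i,\qquad g_i:=\tfrac12\sE_i\Delta_1\cdots\Delta_{i-1}y ,
\]
and $g_i$ ignores $\theta_i$. By \eqref{eq:residual}, this is a splitting.

To bound its size, write $y=A(A^{-1}-X)b=\sum_{|S|\geqslant n-2}\sum_{j,l}A_lG_Sb_j$. There are at most $n^4$ terms, and each is $O^*(e^{-nJ})$ by \eqref{eq:tame}. On a given term, $\Delta_k$ acts as the identity whenever $k\in S\setminus\{j,l\}$. At most four of the operators $\Delta_k$ remain, and each at most doubles the supremum norm. Hence $\|g_i\|\lesssim e^{-nJ}$. Lemma~\ref{lem:split} gives the upper bounds, and Corollary~\ref{cor:lower} gives the lower bounds. \qed

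\subsection{Proof of Theorem~\ref{thm:exact}: the upper bound}\label{app:exactup}

Describe a random model by $\phi=(-\frac12\E ww^\top,\E w)$, so that $\E v_i(w)=\langle\theta_i,\phi\rangle$. The optimal model corresponds to $\phi=\nabla W$, and $W=\langle\Theta,\nabla W\rangle$.

\emph{Step 1: a linear space of rules.} Call a pair $(\phi,p)$ of smooth functions of the profile \emph{admissible} if $\sum_ip_i=0$ and, for each $i$, the function $U_i=\langle\theta_i,\phi\rangle+p_i$ satisfies $\nabla_{\theta_i}U_i=\phi$. We do not yet require $\phi$ to come from a distribution. The admissible pairs form a linear space, which contains the following.
\begin{enumerate}
\item For nonempty $T\subseteq N$, take $\phi=\sE_T\nabla W$ and $p_i=\sE_TW-\langle\theta_i,\phi\rangle$ for $i\notin T$. The agents in $T$ fund these payments in equal shares. For $i\notin T$ we have $U_i=\sE_TW$, and for $i\in T$ neither $\phi$ nor $p_i$ depends on $\theta_i$. In both cases $\nabla_{\theta_i}U_i=\phi$.
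\item Take $\phi=\Theta$ and $p_i=-\frac12\langle\theta_i,\theta_i\rangle+\frac1{2(n-1)}\sum_{j\ne i}\langle\theta_j,\theta_j\rangle$.
\item Take $\phi$ constant and $p=0$.
\end{enumerate}
Since $1-\Delta_N=\sum_{T\ne\emptyset}(-1)^{|T|+1}\sE_T$, the rule
\[
\phi=\nabla W-\Delta_N\nabla W+\eta\Theta-\zeta(\Id,0),
\]
with the corresponding combination of payments, is admissible for all constants $\eta$ and $\zeta$. Choose
\[
\eta=\max_i\sup_{\Q^n}\|\Delta_{N\setminus i}\nabla^2W\|,\qquad
\xi=\sup_{\Q^n}\|\eta\Theta-\Delta_N\nabla W\|,\qquad
\zeta=2\xi+\xi^2 .
\]
By \eqref{eq:tame}, all three are $O^*(e^{-nJ})$.

\emph{Step 2: feasibility.} Write $\eta\Theta-\Delta_N\nabla W=(F,f)$, so that $\|F\|,\|f\|\leqslant\xi$. The rule $\phi$ prescribes the mean $\wopt+f$ and the covariance
\[
2\zeta\Id-2F-\wopt f^\top-f(\wopt)^\top-ff^\top\succeq(2\zeta-4\xi-\xi^2)\Id\succeq0 .
\]
The center draws $w$ from the Gaussian distribution with these moments.

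\emph{Step 3: truthfulness and loss.} The Hessian of $U_i$ in $\theta_i$ is the Jacobian of $\phi$ in $\theta_i$, which equals $\nabla^2W-\Delta_{N\setminus i}\nabla^2W+\eta\Id$. The function $W$ is convex, as a maximum of linear functions of $\Theta$. By the choice of $\eta$, the function $U_i$ is therefore convex on the convex set $\Q$. Whatever the others report, an agent of type $\theta_i$ that reports $\theta_i'$ obtains
\[
U_i(\theta_i')+\langle\theta_i-\theta_i',\nabla_{\theta_i}U_i(\theta_i')\rangle\leqslant U_i(\theta_i).
\]
Finally, the excess loss at any profile is $\langle\Theta,\nabla W-\phi\rangle\lesssim\xi+\zeta\lesssim e^{-nJ}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: the lower bound}\label{app:exactlow}

Consider a mechanism with $\varepsilon=B=0$ and finite excess loss $\delta$. Restrict attention to the types $A_j=\operatorname{diag}(a_j,1,\dots,1)$ and $b_j=\beta_je_1$. Let $w_1$ denote the first coordinate of the output, and put
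\[
a=\sum_ja_j,\qquad\omega=\frac1a\sum_j\beta_j,\qquad u=\E w_1-\omega,\qquad q=\E(w_1-\omega)^2 .
\]
Then $W=a\omega^2/2$, and \eqref{eq:sc} gives $u^2\leqslant q\leqslant2\delta/n$. We use $U_i$, $D_i$ and $\ell$ as in Appendix~\ref{app:alt}.

\emph{Step 1: two identities.} By truthfulness, $U_i$ is convex in $(a_i,\beta_i)$, and the bounded vector $(-\frac12\E w_1^2,\E w_1)$ is a subgradient at every point. The gradient of $W$ is $(-\frac12\omega^2,\omega)$. Along any segment in agent $i$'s type, the increment of $D_i$ is therefore the integral of
\[
\Omega_i=u\,(d\beta_i-\omega\,da_i)-\tfrac12q\,da_i .
\]
Together with \eqref{eq:sumD}, this has two consequences. Here $\chi_{-i}=\prod_{j\ne i}\sigma_j$.
\begin{enumerate}
\item[(a)] The integral of $\Omega_i$ around any closed polygon in $(a_i,\beta_i)$ is zero.
\item[(b)] For every box, $(n-1)\widehat W+\widehat\ell=-\frac12\sum_i\E_\sigma\big[\chi_{-i}\int_{\theta_i^-}^{\theta_i^+}\Omega_i\big]$.
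\end{enumerate}

\emph{Step 2: smoothing.} For constants $t$ and $c_1,\dots,c_n$ with $\sum_jc_j=0$, consider the map $\beta_j\mapsto\beta_j+ta_j+c_j$. It acts affinely on each type separately, so it sends polygons to polygons and boxes to boxes. It replaces $\omega$ by $\omega+t$, and so preserves $d\beta_i-\omega\,da_i$. It adds $t\sum_j\beta_j+t^2a/2$ to $W$, and so preserves $\widehat W$. Hence (a) and (b) remain valid when $u$, $q$ and $\ell$ are composed with this map. By linearity, they remain valid after averaging over such maps.

Draw $t,c_1,\dots,c_{n-1}$ independently from rescalings of a fixed smooth compactly supported density, with $|t|\leqslant\frac1{4\kappa}$ and $|c_j|\leqslant\frac1{4n}$, and put $c_n=-\sum_{j<n}c_j$. Profiles with all $|\beta_j|\leqslant\frac12$ are mapped into $\Q^n$. From now on, $u$, $q$ and $\ell$ denote the averaged functions on these profiles.

Adding $s$ to $\beta_j$ has the same effect as adding $s/a$ to $t$ and $s(\mathbf 1_{l=j}-a_l/a)$ to each $c_l$. All these shifts are at most $|s|$ in size. Derivatives in $\beta$ can therefore be moved onto the density, whose derivatives of order at most two have $L^1$ norm $O(n^2)$. So the averaged functions are smooth in $\beta$. Uniformly in $\mathbf a=(a_1,\dots,a_n)$, their $\beta$-derivatives of order at most two are $O^*(\sqrt\delta)$ for $u$, and $O^*(\delta)$ for $q$ and $\ell$.

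\emph{Step 3: rigidity.} Let $k_j(\mathbf a)=\partial_{\beta_j}u$ at $\beta=0$. Apply (a) to the rectangle $[x,y]\times[0,\beta_i]$ and differentiate in $\beta_i$:
\[
u\big|_{a_i=x}^{a_i=y}=-\int_x^y\partial_{\beta_i}\big(\omega u+\tfrac12q\big)\,da_i .
\]
Now differentiate in $\beta_j$ at $\beta=0$, where $\omega=0$. Since $\omega$ is linear in $\beta$ with all slopes $1/a$, we get for all $i$ and $j$
\begin{equation}\label{eq:ode}
k_j\big|_{a_i=x}^{a_i=y}=-\int_x^y\Big(\frac{k_i+k_j}a+O^*(\delta)\Big)da_i .
\end{equation}
Put $\mu_j=nk_j(1,\dots,1)=O^*(\sqrt\delta)$ and
\[
k_j^0=\frac{\mu_j}a-\frac{\sum_l\mu_l(a_l-1)}{a^2}.
\]
Direct differentiation gives $\partial_{a_i}k_j^0=-(k_i^0+k_j^0)/a$, and $k_j^0=k_j$ at $(1,\dots,1)$. Join $(1,\dots,1)$ to any $\mathbf a\in[1,\kappa]^n$ by changing one coordinate at a time. This path has length at most $n\kappa$. By \eqref{eq:ode} and $a\geqslant n$, the error $E=\max_j|k_j-k_j^0|$ satisfies $E(s)\leqslant\int_0^s\big(\frac2nE+O^*(\delta)\big)$ along it. Gr\"onwall's inequality costs a factor of at most $e^{2\kappa}$, so
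\begin{equation}\label{eq:rigid}
k_j=k_j^0+O^*(\delta)\qquad\text{on }[1,\kappa]^n .
\end{equation}

\emph{Step 4: the alternating sum.} Apply (b) to the box with $a_j^+=1$, $a_j^-=\kappa$ and a fixed vector $\beta$. The integral in (b) is then $\int_1^\kappa(\omega u+\frac12q)\,da_i$. Differentiate twice in $\beta_1$ at $\beta=0$ and use \eqref{eq:rigid}:
\[
(n-1)\,\widehat{1/a}=-\sum_i\int_1^\kappa\E_\sigma\Big[\chi_{-i}\frac{k_1^0}a\Big]da_i+O^*(\delta).
\]
We have $k_1^0/a=P/a^3$, where $P$ has degree at most one and $\|P\|_1\lesssim\sqrt\delta$. The expectation equals $\Delta_{N\setminus i}(P/a^3)$, evaluated at $a_j=1$ for $j\ne i$. By Lemma~\ref{lem:diff} in dimension one, it is $O^*(\sqrt\delta\,e^{-nJ})$. The left-hand side is $\gtrsim e^{-nJ}$ by \eqref{eq:psi}. Hence
\[
e^{-nJ}\lesssim\delta+\sqrt\delta\,e^{-nJ}.
\]
If the first term on the right is the larger, then $\delta\gtrsim e^{-nJ}$. Otherwise $\delta\gtrsim1$, which is stronger. \qed

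\end{document}
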